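# Minibatch Relaxed Wasserstein for Log-Concave Distributions, with Applications to GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport losses are computed on minibatches, and in high dimension the batch size $m$ is too small for the usual error bounds to apply. We give a dimension-free description of the expected minibatch value of the *Relaxed Wasserstein* (RW) divergence, the transport cost built on a Bregman divergence $D_\phi$. Let the data distribution be log-concave and let the generated distribution be arbitrary, subject to integrability. Then the minibatch loss is approximately the cost of the best coupling in which each generated sample carries at most $\log m$ nats about its partner. Relative to the saving over independent pairing, the error is $O(\log\log m/\log m)$, uniformly in the dimension, in $\phi$ and in both distributions. This order is optimal. Under additional concentration assumptions, we also bound the distance to the entropic transport cost and plan.

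We then study an unrestricted generator that minimizes the minibatch loss. At every batch size, Bregman divergences are the only smooth, nondegenerate, separating costs for which this generator always preserves the mean of the data. For log-concave data, $\phi$ decides which $\log m$ nats it keeps. For Gaussian data and quadratic $\phi$, its total variance is asymptotically given by reverse water-filling at rate $\log m$, uniformly in the dimension and the covariance.

## 1 Introduction

**GANs and RW divergence.** A Generative Adversarial Network (GAN) [16] fits a generator by minimizing a discrepancy between its output and the data. Wasserstein GANs [2] use a transport cost for this purpose. Guo, Hong, Lin and Yang [17] proposed the RW divergence, whose ground cost is the Bregman divergence of a convex function $\phi$. They bounded its sampling error by a multiple of $m^{-2/d}$ for $m$ samples in dimension $d\ge5$, and left open how $\phi$ should be selected.

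Their experiments use batches of $64$ images. For CIFAR-10, where $d=3072$, the factor $m^{-2/d}$ exceeds $0.99$. In this regime the transport cost between two batches is not a small perturbation of the population cost, and it has to be described separately.

**Minibatch transport.** Solving a transport problem on each batch is common in generative modeling [15, 26] and in flow matching [23, 29]. The resulting gradients are biased [6]. For the Wasserstein-$L^1$ cost on the line with batch size one, the optimal generator is a point mass at a median [21], and degenerate batches can score better than real ones in experiments [27]. Fatras et al. [13] interpreted minibatching as an implicit regularization and compared it with entropic regularization [12].

Quantitative results mostly fix the dimension and let $m\to\infty$. Examples are the rates in [14], the matching constants in [32], and the expansion of semidiscrete batch plans in [18]. Talagrand [28] lets $d\to\infty$ after $m\to\infty$. The closest antecedent to our work comes from information theory. For independent, identically distributed coordinates, with $\log m$ proportional to $d\to\infty$, Saldi, Linder and Yüksel [25] showed that coding with a prescribed output distribution is governed by transport under a mutual information constraint; see also [3]. Our results require neither independent coordinates nor any relation between $m$ and $d$.

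**Our work.** We address three questions.

- What does the minibatch RW loss compute?
- What distinguishes RW from other transport costs in minibatch training?
- What does the choice of $\phi$ control?

Let $\mathsf B_m$ be the expected RW divergence between two batches of size $m$, so that $\mathsf B_1$ is the cost of independent pairing. Let $\mathsf I_R$ be the least cost of a coupling in which the conditional law of the data, given the generated sample, is almost surely within $R$ nats of the data distribution. Our main result (Theorem 3.4) is that for log-concave data, every integrable pair in the sense of Section 2.1, and all $m\ge2$,

$$0\le \mathsf B_m-\mathsf I_{\log m}\le\frac{4\log\log m+11}{\log m}\,\big(\mathsf B_1-\mathsf I_{\log m}\big).$$

There is a mirror statement for arbitrary data matched to log-concave noise under the quadratic cost, which covers the Gaussian noise used in flow matching. The order of the error is optimal, and log-concavity cannot be dropped (Proposition 3.6). If both distributions also satisfy concentration inequalities, the constraint can be replaced by the usual mutual information constraint, with an explicit additional error (Theorem 3.5).

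The proof has two steps. First, for any cost, minibatch transport is close to transport with a cap on the density of the coupling (Theorem 3.1). Second, for log-concave data, a cap on the density is nearly equivalent to a cap on information (Lemmas 3.2 and 3.3). The second step is specific to RW: it uses that $D_\phi(x,y)-\phi(x)$ is affine in $x$.

For the second question, we extend the characterization of Bregman divergences by Banerjee, Guo and Wang [4], which is the case $m=1$, to every batch size within a class of smooth costs (Theorems 4.1 and 4.2). For the third, we show that for log-concave data the optimal generator is, up to a vanishing shrinkage, the best $\log m$-nat summary of the data as measured by $\phi$ (Theorem 4.3). The Gaussian case is explicit (Corollary 4.4).

**Open question.** The best leading constant in the displayed bound lies between $1$ and $4$. The bound is asymptotic in nature: its coefficient is below one only for $m$ beyond about $2\cdot10^{10}$. For all $m\ge2$ we obtain equivalence of the savings up to a universal factor, and good constants at practical batch sizes remain open. Our results concern exact matching on each batch. They do not cover a clipped critic carried from batch to batch, as in Algorithm 1 of [17].

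**Organization of the paper.** Section 2 sets up the transport problems. Section 3 compares them. Section 4 describes the optimal generator, and Section 5 concludes.

## 2 Background

### 2.1 Notations

Let $\mathcal X\subset\mathbb R^d$ be open and convex, and let $\phi:\mathcal X\to\mathbb R$ be strictly convex and differentiable. The Euclidean norm is $|\cdot|$, and $\mathrm{KL}$ is relative entropy in nats. For $m\ge2$ we write

$$L=\log m,\qquad \eta_m=\min\Big\{1,\ \frac{4\log L+11}{L}\Big\}.$$

The data $X$ and the generated sample $Y$ have distributions $\mathbb P$ and $\mathbb Q$ on $\mathcal X$. We always assume $\mathbb E|X|<\infty$ and $\mathbb E|\phi(X)|<\infty$, and we put $\mu=\mathbb EX\in\mathcal X$ and $U=\nabla\phi(Y)$. Since $\nabla\phi$ is injective, conditioning on $U$ is the same as conditioning on $Y$. The Bregman divergence is

$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$

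We call $(\mathbb P,\mathbb Q)$ an *integrable pair* if also $\mathbb ED_\phi(\mu,Y)<\infty$.

### 2.2 Minibatch RW Divergence

The RW divergence [17] is $W_{D_\phi}(\mathbb P,\mathbb Q)=\inf_\pi\int D_\phi\,d\pi$, the infimum being over couplings of $\mathbb P$ and $\mathbb Q$.

**Definition 2.1.** *Let $X_1,\dots,X_m\sim\mathbb P$ and $Y_1,\dots,Y_m\sim\mathbb Q$ be independent. The minibatch loss of a Borel cost $c\ge0$ is*

$$\mathsf B_m(\mathbb P,\mathbb Q)=\mathbb E\min_{\omega}\frac1m\sum_{j=1}^m c(X_{\omega(j)},Y_j),$$

*where $\omega$ ranges over permutations. The batch plan $\pi_m$ is the law of $(X_{\omega(J)},Y_J)$, where $\omega$ is the lexicographically first minimizer and $J$ is an independent uniform index.*

The batch plan is a coupling of $\mathbb P$ and $\mathbb Q$ with cost $\mathsf B_m$. By Birkhoff's theorem, the minimum may equally be taken over doubly stochastic matrices. Unless another cost is named, $c=D_\phi$. Then $\mathsf B_m=\mathbb EW_{D_\phi}(\mathbb P_m,\mathbb Q_m)$, where $\mathbb P_m$ and $\mathbb Q_m$ are the empirical distributions.

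The three-point identity reads

$$D_\phi(x,y)=D_\phi(x,\mu)+D_\phi(\mu,y)-\langle x-\mu,\nabla\phi(y)-\nabla\phi(\mu)\rangle .$$

The left side is nonnegative, so taking $x$ on a small sphere about $\mu$ shows that $\mathbb E|U|<\infty$ for an integrable pair. For any coupling of such a pair under which the inner product below is integrable,

$$\mathbb ED_\phi(X,Y)=\mathsf B_1-\mathbb E\langle X-\mu,U\rangle. \tag{1}$$

This is the decomposition behind Lemma 3.4 of [17]. We call the last expectation the *saving* of the coupling.

### 2.3 Constrained Transport

**Definition 2.2.** *For $t\ge1$ and $R\ge0$, let $\mathsf C_t$, $\mathsf I_R$ and $\mathsf M_R$ be the infima of $\int c\,d\pi$ over couplings $\pi$ that satisfy, respectively,*

- *the density cap $\pi\le t\,\mathbb P\otimes\mathbb Q$;*
- *the pointwise information constraint $\mathrm{KL}(\mathrm{law}(X\mid Y)\,\|\,\mathbb P)\le R$ almost surely;*
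- *the mutual information constraint $\mathrm{KL}(\pi\,\|\,\mathbb P\otimes\mathbb Q)\le R$.*

Density caps were studied in [19]. Pointwise entropy constraints were proposed as a regularizer in [30]. The third problem is the constrained form of entropic transport [12].

For nonnegative $g$ we have $\int g\,d\pi_m\le\frac1m\sum_{i,j}\mathbb Eg(X_i,Y_j)$. Hence

$$\pi_m\le m\,\mathbb P\otimes\mathbb Q,\qquad\text{and so}\qquad \mathsf M_L\le\mathsf I_L\le\mathsf C_m\le\mathsf B_m\le\mathsf B_1. \tag{2}$$

### 2.4 Log-Concavity

A distribution $\mathbb P$ is *log-concave* if

$$\mathbb P((1-\lambda)A+\lambda B)\ge\mathbb P(A)^{1-\lambda}\,\mathbb P(B)^\lambda$$

for all $0<\lambda<1$ and all compact sets $A,B$, hence also for open sets. Every distribution with a log-concave density qualifies [24], including Gaussians and uniform distributions on convex bodies. A log-concave distribution satisfies $\mathbb Ee^{a|X|}<\infty$ for some $a>0$ [7].

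We use the entropy inequality

$$\int g\,d\nu\le \mathrm{KL}(\nu\|\mathbb P)+\log\int e^g\,d\mathbb P. \tag{3}$$

For log-concave $\mathbb P$, it bounds $\int|x|\,d\nu$ uniformly over $\mathrm{KL}(\nu\|\mathbb P)\le R$. We call $\mathbb P$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle v,X-\mu\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. In that case (3) gives

$$\Big|\int x\,d\nu-\mu\Big|\le\sigma\sqrt{2\,\mathrm{KL}(\nu\|\mathbb P)}. \tag{4}$$

## 3 Minibatch RW Divergence and Information

We first show that a coupling with a suitably bounded density can be realized by matching batches, after it is mixed slightly with the independent coupling. This step holds for all distributions and costs.

**Theorem 3.1.** *(Comparison with capped couplings) Let $c\ge0$ be Borel, $\mathsf B_1<\infty$ and $m\ge2$. If $0<\delta\le1/5$ and $1\le t\le m\delta^2/(30\log m)$, then*

$$\mathsf C_m\le\mathsf B_m\le(1-5\delta)\,\mathsf C_t+5\delta\,\mathsf B_1 .$$

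*Proof.* The first inequality is in (2). For the second, let $\pi$ be a coupling with density $0\le k\le t$ with respect to $\mathbb P\otimes\mathbb Q$. The hypotheses imply $m\ge20$ and $1/m\le t/m\le\delta/2$.

For an $m\times m$ matrix $a$, put

$$\tilde a_{ij}=a_{ij}-a_{i\cdot}-a_{\cdot j}+a_{\cdot\cdot},$$

where a dot denotes an average over that index. All rows and columns of $\tilde a$ sum to zero. Call a bounded function $g(x,y)$ *centered* if its integral in either variable vanishes almost everywhere. If $g$ is centered and $G_{ij}=g(X_i,Y_j)$, then

$$\mathbb E[\tilde G_{11}\mid X_1,Y_1]=\gamma\,g(X_1,Y_1),\qquad\gamma=(1-1/m)^2, \tag{5}$$

because every entry other than $G_{11}$ has conditional mean zero. The function $k-1$ is centered.

Let $K_{ij}=k(X_i,Y_j)$. Let $\mathcal E$ be the event that all row and column averages of $K$ lie in $[1-\delta,1+\delta]$. We always have $|\tilde K_{ij}|\le2t$, and on $\mathcal E$ we have $\tilde K_{ij}\ge-(1+3\delta)$.

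Since $|K_{i1}-1|\le t\le m\delta/2$, row $i$ can violate $\mathcal E$ only if $|\sum_{j\ge2}(K_{ij}-1)|>m\delta/2$. Given $X_1$, $X_i$ and $Y_1$, these summands are independent, have mean zero, are bounded by $t$, and have variance at most $t$. Bernstein's inequality [8] bounds the conditional probability by

$$2\exp\Big(-\frac{(m\delta/2)^2}{2mt+tm\delta/3}\Big)\le2\exp\Big(-\frac{m\delta^2}{10t}\Big)\le 2m^{-3}.$$

Columns are treated in the same way. Thus $\mathrm{Prob}(\mathcal E^c\mid X_1,Y_1)\le4m^{-2}$.

We correct for the event $\mathcal E^c$ exactly. Define

$$g(x,y)=\mathbb E[\mathbf 1_{\mathcal E^c}\tilde K_{11}\mid X_1=x,\,Y_1=y].$$

The event $\mathcal E$ is invariant under permutations of either batch, and $\tilde K$ has zero row and column sums. By exchangeability, $g$ is centered. Also $|g|\le8t/m^2$, so that for $G_{ij}=g(X_i,Y_j)$,

$$\gamma^{-1}|\tilde G_{ij}|\le128\,t/m^2\le\frac{128\,\delta^2}{30\,m\log m}\le\delta .$$

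Set $\alpha=(1-5\delta)/\gamma$ and

$$A_{ij}=\frac1m\Big[1+\alpha\big(\mathbf 1_{\mathcal E}\tilde K_{ij}+\gamma^{-1}\tilde G_{ij}\big)\Big].$$

Since $(1-5\delta)(1+4\delta)\le1-\delta\le\gamma$, we have $\alpha(1+4\delta)\le1$. Therefore $A$ is nonnegative, and it is doubly stochastic. Applying (5) to $k-1$ and to $g$ gives

$$\mathbb E[mA_{11}\mid X_1,Y_1]=1+\alpha\big(\gamma(k-1)-g+g\big)=(1-5\delta)k+5\delta ,$$

with the functions evaluated at $(X_1,Y_1)$. The same holds for every entry. Hence

$$\mathsf B_m\le\frac1m\sum_{i,j}\mathbb E\big[A_{ij}\,c(X_i,Y_j)\big]=(1-5\delta)\int c\,d\pi+5\delta\,\mathsf B_1 .$$

Taking the infimum over $\pi$ finishes the proof. $\square$

To pass from density caps to information, we need a fact about concave functions of a log-concave vector. For linear functions it is a version of the comparison between half-space depth and the Cramér transform; see [9]. In the language of [1], it compares a quantile with the entropic value at risk.

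**Lemma 3.2.** *(Tails and information) Let $\mathbb P$ be log-concave, let $Z:\mathbb R^d\to\mathbb R$ be concave and Lipschitz, and let $r>1$. If $\mathbb P(Z>0)\le e^{-r}$, then*

$$\int Z\,d\nu\le0\qquad\text{whenever}\qquad \mathrm{KL}(\nu\|\mathbb P)\le r-1-\log r .$$

*Proof.* If $\mathbb P(Z>0)=0$, the claim follows from $\nu\ll\mathbb P$. Otherwise put $T(s)=-\log\mathbb P(Z>s)$. Concavity of $Z$ and log-concavity of $\mathbb P$ make $T$ convex. It is finite near $0$, with $T(0)\ge r$ and $T(-\infty)=0$. It therefore has a subgradient $\beta>0$ at $0$, and $T(s)\ge r+\beta s$ for all $s$.

It follows that $r+\beta Z$ is stochastically dominated by a standard exponential variable. With $\lambda=1-1/r$,

$$\int e^{\lambda(r+\beta Z)}\,d\mathbb P\le\frac1{1-\lambda}=r .$$

By (3), $\lambda\big(r+\beta\int Z\,d\nu\big)\le(r-1-\log r)+\log r=\lambda r$. $\square$

The lemma concerns one distribution $\nu$, whereas a coupling is a family of conditional distributions with a prescribed mixture. Duality lets us treat these one at a time.

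In the next lemma and in the proofs of Theorems 3.4 and 3.5, we translate so that $\mu=0$. Let $\mathbb P$ be log-concave and let $U$ be an integrable random vector. Write $\Gamma_t$ for the supremum of $\mathbb E\langle X,U\rangle$ over couplings with density at most $t$. In the RW setting, $\Gamma_t=\mathsf B_1-\mathsf C_t$ by (1). For a Lipschitz function $f$, define

$$h(u,R)=\sup_{\mathrm{KL}(\nu\|\mathbb P)\le R}\int\big(\langle x,u\rangle-f(x)\big)\,d\nu(x),\qquad \Psi(R)=\int f\,d\mathbb P+\mathbb Eh(U,R).$$

The function $h$ is finite. It is convex in $u$, and Lipschitz in $u$ with constant

$$\ell(R)=\sup_{\mathrm{KL}(\nu\|\mathbb P)\le R}\Big|\int x\,d\nu\Big|<\infty .$$

It is nondecreasing in $R$, and concave in $R$ by convexity of relative entropy. Thus $\Psi$ is nondecreasing and concave, with $\Psi(0)=0$.

**Lemma 3.3.** *(Dual certificate) Let $r>1$, $t=e^r$ and $\rho=r-1-\log r$. For every $\epsilon>0$ there is a convex Lipschitz function $f$ with $\Psi(\rho)\le\Gamma_t+\epsilon$.*

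*Proof.* Choose a finite partition of the range of $U$ such that $U'=\mathbb E[U\mid\text{cell}]$ satisfies $\ell(\rho)\,\mathbb E|U-U'|\le\epsilon$. Let the cells have probabilities $q_1,\dots,q_n>0$ and conditional means $u_1,\dots,u_n$. Put

$$\Delta=\Big\{\kappa\in\mathbb R^n:\ 0\le\kappa_j\le tq_j,\ \sum_j\kappa_j=1\Big\}.$$

For $w\in\Delta$, let $v(w)$ be the maximum of $\sum_j\int\langle x,u_j\rangle\kappa_j(x)\,d\mathbb P$ over measurable $\kappa:\mathbb R^d\to\Delta$ with $\int\kappa\,d\mathbb P=w$. The maximum is attained by weak-$*$ compactness, and $v$ is finite and concave.

Let $\kappa^*$ be a maximizer for $w=q$. The function equal to $\kappa_j^*(x)/q_j$ when $u$ lies in cell $j$ is the density of a coupling, and it is at most $t$. Hence $v(q)\le\Gamma_t$.

Since $t>1$, the point $q$ lies in the relative interior of $\Delta$, so $v$ has a supergradient $s$ there. Then $\kappa^*$ maximizes $\int\sum_j\kappa_j(x)(\langle x,u_j\rangle-s_j)\,d\mathbb P$ over all measurable $\kappa:\mathbb R^d\to\Delta$. Consequently, for $\mathbb P$-almost every $x$, the vector $\kappa^*(x)$ attains

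$$f(x):=\max_{\kappa\in\Delta}\sum_j\kappa_j\big(\langle x,u_j\rangle-s_j\big).$$

This $f$ is a maximum of finitely many affine functions, and

$$v(q)=\int f\,d\mathbb P+\sum_jq_js_j .$$

Consider the concave function $Z_j(x)=\langle x,u_j\rangle-s_j-f(x)$. Suppose $\kappa_j^*(x)<tq_j$. Then $\langle x,u_j\rangle-s_j\le\langle x,u_l\rangle-s_l$ for every $l$ with $\kappa^*_l(x)>0$, since otherwise moving mass from $l$ to $j$ would increase the sum. Averaging over $l$ with weights $\kappa^*_l(x)$ gives $Z_j(x)\le0$. Therefore

$$\mathbb P(Z_j>0)\le\mathbb P(\kappa_j^*=tq_j)\le1/t,$$

the last step because $\int\kappa_j^*\,d\mathbb P=q_j$. Lemma 3.2 now gives $h(u_j,\rho)\le s_j$. Finally,

$$\Psi(\rho)\le\int f\,d\mathbb P+\sum_jq_jh(u_j,\rho)+\epsilon\le v(q)+\epsilon\le\Gamma_t+\epsilon. \qquad\square$$

We can now prove the main result.

**Theorem 3.4.** *(Dimension-free estimate of minibatch RW divergence) Let $(\mathbb P,\mathbb Q)$ be an integrable pair and let $m\ge2$. If $\mathbb P$ is log-concave, then*

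$$0\le\mathsf B_m-\mathsf I_L\le\eta_m\,(\mathsf B_1-\mathsf I_L).$$

*If instead $\nabla\phi(Y)$ has a log-concave law, the same holds with $\mathsf I_L$ defined by the constraint $\mathrm{KL}(\mathrm{law}(Y\mid X)\|\mathbb Q)\le L$ almost surely.*

*Proof.* Suppose $\mathbb P$ is log-concave. By (2), only the upper bound needs proof, and only when $\eta_m<1$. In that case $L>4\log L+11$, which for $m\ge2$ forces $L>16$. Take

$$\delta=\frac1L,\qquad t=\frac m{30L^3},\qquad r=\log t,\qquad\rho=r-1-\log r .$$

Then $\delta<1/5$ and $1<r<L$. Theorem 3.1 gives

$$\mathsf B_1-\mathsf B_m\ge(1-5/L)\,\Gamma_t. \tag{6}$$

Moreover $L+1-\rho=2+3\log L+\log30+\log r\le4\log L+6$, so

$$\Big(1-\frac5L\Big)\frac{\rho}{L+1}\ge1-\eta_m. \tag{7}$$

Take $f$ from Lemma 3.3. Since $\Psi$ is concave and $\Psi(0)=0$,

$$\Psi(L+1)\le\frac{L+1}\rho\,(\Gamma_t+\epsilon). \tag{8}$$

For a coupling, write $R(U)=\mathrm{KL}(\mathrm{law}(X\mid U)\|\mathbb P)$. If $R(U)\le L$ almost surely, then $\mathbb E[|X|\mid U]$ is bounded, so $\langle X,U\rangle$ is integrable. Conditioning on $U$ gives

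$$\mathbb E\langle X,U\rangle\le\int f\,d\mathbb P+\mathbb Eh(U,R(U)), \tag{9}$$

and the right side is at most $\Psi(L+1)$. Use (1) and (8), and let $\epsilon\to0$. This gives $\mathsf B_1-\mathsf I_L\le(L+1)\Gamma_t/\rho$. By (6) and (7),

$$\mathsf B_1-\mathsf B_m\ge(1-\eta_m)(\mathsf B_1-\mathsf I_L),$$

which is the claim.

For the second statement, note that the saving equals $\mathbb E\langle X-\mu,U-\mathbb EU\rangle$. This expression and the density cap are symmetric in $X$ and $U$, so the same proof applies with their roles exchanged. $\square$

**Remark 1.** *Theorem 3.4 also holds with $\mathbb EW_{D_\phi}(\mathbb P_m,\mathbb Q)$ in place of $\mathsf B_m$.* Averaging optimal matchings over the second batch shows that this quantity is at most $\mathsf B_m$. Conversely, any coupling of $\mathbb P_m$ and $\mathbb Q$ is at most $\sum_i\delta_{X_i}\otimes\mathbb Q$. The average of measurably chosen optimal couplings [31, Corollary 5.22] therefore has density at most $m$, and the quantity is at least $\mathsf C_m$. With $\mathbb Q=\mathbb P$, this is a dimension-free counterpart of the moment estimate in [17, Theorem 3.2].

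**Remark 2.** *Under the hypotheses of Theorem 3.4, the savings $\mathsf B_1-\mathsf B_m$ and $\mathsf B_1-\mathsf I_L$ agree up to a universal factor for all $m\ge2$.* It suffices to treat bounded $m$. Take $t=e^2$ and $\rho=1-\log2$. In the proof of Theorem 3.1, the matrix with entries $(1+\tilde K_{ij}/(2t))/m$ is always doubly stochastic, so (5) gives $\mathsf B_1-\mathsf B_m\ge\Gamma_t/(8t)$. Lemma 3.3, (9) and concavity give $\mathsf B_1-\mathsf I_L\le L\Gamma_t/\rho$.

The problem $\mathsf I_L$ gives every generated sample the same information budget, while entropic transport may distribute the budget unevenly. Under concentration assumptions, this freedom is worth little.

**Theorem 3.5.** *(Comparison with entropic transport) Let $(\mathbb P,\mathbb Q)$ be an integrable pair and let $m\ge2$. Suppose that $\mathbb P$ is log-concave and $\sigma$-sub-Gaussian, and that*

$$\mathbb Ee^{\lambda(F(U)-\mathbb EF(U))}\le e^{\lambda^2\tau^2/2} \tag{10}$$

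*for all $\lambda\ge0$ and all convex $1$-Lipschitz functions $F$. Then:*

1. *$0\le\mathsf B_m-\mathsf M_L\le\eta_m(\mathsf B_1-\mathsf M_L)+2\sigma\tau\sqrt{(L+1)(1+\log(L+1))}$.*
2. *Let $\pi^\varepsilon$ minimize $\int D_\phi\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mathbb P\otimes\mathbb Q)$ over couplings, where $\varepsilon>0$. If $\mathrm{KL}(\pi^\varepsilon\|\mathbb P\otimes\mathbb Q)=L$, then $\mathrm{KL}(\pi_m\|\pi^\varepsilon)\le(\mathsf B_m-\mathsf M_L)/\varepsilon$.*

Condition (10) follows from a logarithmic Sobolev inequality for $U$. It also holds, with a dimension-free $\tau$, when $U$ has independent, uniformly bounded coordinates [8, Chapters 5 and 6].

*Proof.* For 1., we may again assume $\eta_m<1$, and we keep the notation of the previous proof. Both $X$ and $U$ are square integrable. Take a coupling with mutual information $\mathbb ER(U)\le L$. Put $N=\lfloor R(U)\rfloor+1$ and $b=L+1$, so that $\mathbb EN\le b$.

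For integers $n\ge1$, let $H_n=h(U,n)-\mathbb Eh(U,n)$. Inequality (9) remains valid, and monotonicity and Jensen's inequality give

$$\mathbb E\langle X,U\rangle\le\mathbb E\Psi(N)+\mathbb EH_N\le\Psi(b)+\mathbb EH_N .$$

By (4), $\ell(n)\le\sigma\sqrt{2n}$. Thus (10) gives $\mathbb Ee^{\lambda H_n}\le e^{\lambda^2\sigma^2\tau^2n}$. With $p_n=b^{-1}(1-1/b)^{n-1}$, we obtain

$$\mathbb E\big[p_N\,e^{\lambda H_N-\lambda^2\sigma^2\tau^2N}\big]\le\sum_{n\ge1}p_n=1 .$$

Also $\mathbb E\log(1/p_N)\le1+\log b$. By Jensen's inequality,

$$\lambda\,\mathbb EH_N\le\lambda^2\sigma^2\tau^2b+1+\log b .$$

Optimizing over $\lambda$ gives $\mathbb EH_N\le2\sigma\tau\sqrt{b(1+\log b)}$. Now (6)–(8) yield

$$\mathsf B_1-\mathsf B_m\ge(1-\eta_m)\Big(\mathsf B_1-\mathsf M_L-2\sigma\tau\sqrt{b(1+\log b)}\Big),$$

which implies the claim.

For 2., we use Csiszár's theorem [11]: if $\pi^*$ minimizes $\mathrm{KL}(\cdot\|\nu)$ over a convex set, with finite value, then every $\pi$ in the set satisfies

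$$\mathrm{KL}(\pi\|\nu)\ge \mathrm{KL}(\pi\|\pi^*)+\mathrm{KL}(\pi^*\|\nu).$$

Apply this to the set of couplings, with $\nu$ proportional to $e^{-D_\phi/\varepsilon}\,\mathbb P\otimes\mathbb Q$. The plan $\pi^\varepsilon$ has mutual information $L$, and hence cost $\mathsf M_L$. Therefore

$$\varepsilon\,\mathrm{KL}(\pi_m\|\pi^\varepsilon)\le\mathsf B_m-\mathsf M_L+\varepsilon\big(\mathrm{KL}(\pi_m\|\mathbb P\otimes\mathbb Q)-L\big).$$

The last term is nonpositive by (2). $\square$

For example, let $\mathbb P=\mathbb Q=N(0,I_d)$, $\phi(x)=|x|^2/2$ and $2\le L\le d$. The entropic plan with information $L$ has coordinatewise correlation $a=\sqrt{1-m^{-2/d}}$, saving $da$, and $\varepsilon=(1-a^2)/a$. Theorem 3.5 gives $\mathrm{KL}(\pi_m\|\pi^\varepsilon)=O(\sqrt{L\log L})$, uniformly in $d$.

Next we show that the rate in Theorem 3.4 is optimal, and that neither log-concavity nor (10) can simply be omitted.

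**Proposition 3.6.** *(Sharpness) Let $\mathcal X=\mathbb R^d$, $\phi(x)=|x|^2/2$ and $m\ge3$. Let $\mathbb P=p^{\otimes d}$, and let $\mathbb Q$ be uniform on the standard basis $e_1,\dots,e_d$.*

1. *If $p$ is the standard exponential distribution, then*
$$\liminf_{d\to\infty}\frac{\mathsf B_m-\mathsf I_L}{\mathsf B_1-\mathsf I_L}\ge\frac{\log L}{L+\log L}.$$
2. *The infimum of $(\mathsf B_1-\mathsf B_m)/(\mathsf B_1-\mathsf I_L)$ over $d\ge2$ and nondegenerate Bernoulli distributions $p$ is zero.*
3. *If $p=N(0,1)$ and $\mathbb Q$ is replaced by $(1-a)\delta_0+a\mathbb Q$ with $0<a<1$, then*
$$\limsup_{d\to\infty}\frac{\mathsf B_1-\mathsf B_m}{\mathsf B_1-\mathsf M_L}\le\sqrt a .$$

*Proof.* Let $\xi_1,\dots,\xi_m$ be independent with law $p$. A generated point $e_j$ can do no better than the data point with the largest $j$th coordinate. Hence

$$\mathsf B_1-\mathsf B_m\le\mathbb E\max_i\xi_i-\mathbb E\xi_1. \tag{11}$$

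Let $w$ be a probability density with respect to $p$, bounded away from $0$ and $\infty$. Given $X=x$, choose $Y=e_j$ with probability proportional to $w(x_j)$. By symmetry $Y\sim\mathbb Q$. Given $Y=e_j$, the law of $X$ has density $w(x_j)/(\frac1d\sum_lw(x_l))$ with respect to $\mathbb P$.

By the law of large numbers and dominated convergence, its relative entropy tends to $\int w\log w\,dp$ as $d\to\infty$, and the saving tends to $\int xw\,dp-\mathbb E\xi_1$. Thus

$$\liminf_{d\to\infty}(\mathsf B_1-\mathsf I_L)\ge\int xw\,dp-\mathbb E\xi_1\qquad\text{if }\int w\log w\,dp<L. \tag{12}$$

Truncating and renormalizing extends (12) to the exponential tilts used below.

For 1., the right side of (11) is $\sum_{i=2}^m1/i\le L$. The exponential law with mean $r$ has relative entropy $r-1-\log r$. So (12) gives a limiting saving of at least $r_*-1$, where $r_*>1$ solves $r_*-1-\log r_*=L$. Finally, $r_*-1\ge L+\log L$.

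For 2., let $p$ have parameter $q\to0$. Then (11) is at most $mq$. The Bernoulli law with parameter $q'=L/(2\log(1/q))$ has relative entropy at most $L/2$. So (12) gives $q'-q$, and $mq/(q'-q)\to0$.

For 3., the argument for (11) bounds the batch saving by $a\sqrt{2L}$. Use the coupling above with probability $a$, and set $Y=0$ otherwise. Tilting to $N(\theta,1)$ gives limiting mutual information $a\theta^2/2$ and limiting saving $a\theta$. Let $\theta\uparrow\sqrt{2L/a}$. $\square$

## 4 Applications to GANs

In this section, an *optimal generator* is a minimizer of $\mathsf B_m(\mathbb P,\cdot)$ over all distributions on $\mathcal X$. Section 4.1 concerns general data distributions, and Section 4.2 concerns log-concave ones.

### 4.1 Choosing the Ground Cost

The following theorem adapts the centroid step of Bregman clustering [5] to batches.

**Theorem 4.1.** *(Structure of optimal generators) For the cost $D_\phi$ and every $m\ge1$, an optimal generator exists. Under the batch plan of any optimal generator $\mathbb Q^*$,*

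$$\mathbb E[X\mid Y]=Y\qquad\text{and}\qquad\mathrm{law}(X\mid Y)\le m\,\mathbb P\qquad\text{almost surely.}$$

*In particular, $\mathbb Q^*$ has mean $\mu$, it is dominated by $\mathbb P$ in convex order, and*

$$\mathsf B_m(\mathbb P,\mathbb Q^*)=\int\phi\,d\mathbb P-\int\phi\,d\mathbb Q^* .$$

*If $\mathbb P$ is $\sigma$-sub-Gaussian, then $|Y-\mu|\le\sigma\sqrt{2\log m}$ almost surely.*

*Proof.* Let $\mathcal Z$ be the set of means of probability measures $\nu\le m\mathbb P$. This is the zonoid trimmed region of [20]. It is contained in $\mathcal X$, and it is compact by weak-$*$ compactness of the densities.

For any $\mathbb Q$, let $(X,Y)\sim\pi_m$ and $T(Y)=\mathbb E[X\mid Y]$. By (2), $\mathrm{law}(X\mid Y)\le m\mathbb P$, so $T(Y)\in\mathcal Z$. Replace each $Y_j$ by $T(Y_j)$ and keep the old permutation. This shows

$$\mathsf B_m(\mathbb P,\mathrm{law}(T(Y)))\le\mathbb ED_\phi(X,T(Y)).$$

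Expanding $D_\phi$ conditionally on $Y$ also gives

$$\mathsf B_m(\mathbb P,\mathbb Q)=\mathbb ED_\phi(X,T(Y))+\mathbb ED_\phi(T(Y),Y).$$

Hence the minimization can be restricted to distributions on $\mathcal Z$. There the loss is the integral of a bounded continuous function against $\mathbb Q^{\otimes m}$, so a minimizer exists. For any minimizer, the two displays force $T(Y)=Y$. The remaining claims follow from Jensen's inequality, the definition of $D_\phi$, and (4). $\square$

This behavior singles out RW. Call a cost $c\in C^2(\mathcal X\times\mathcal X)$ *regular* if $c\ge0$ and, for every $z\in\mathcal X$,

- $c(z,z)=0$;
- the Hessian $H(z)$ of $c(z,\cdot)$ at $z$ is invertible (nondegeneracy);
- $\inf_{|y-z|\ge a}c(z,y)>0$ for every $a>0$ (separation).

**Theorem 4.2.** *(Characterization of RW divergence) Fix $m\ge1$ and a regular cost $c$. The following are equivalent.*

1. *$c=D_\phi$ for a strictly convex function $\phi$.*
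2. *For every finitely supported $\mathbb P$, optimal generators exist and are dominated by $\mathbb P$ in convex order.*
3. *For every $\mathbb P$ supported on two points, some optimal generator has the same mean as $\mathbb P$.*

*Proof.* Theorem 4.1 shows that 1. implies 2., and 2. clearly implies 3.

Assume 3. Fix $x\ne z$, and let $\mathbb P=(1-\epsilon)\delta_z+\epsilon\delta_x$ with $\epsilon\to0$. Take an optimal generator with the same mean. Under its batch plan, let $\theta(Y)=\mathrm{Prob}(X=x\mid Y)$. Then $\theta\le m\epsilon$ by (2), and $\mathbb E\theta(Y)=\epsilon$.

Almost surely, $Y$ minimizes the function

$$y\mapsto(1-\theta(Y))\,c(z,y)+\theta(Y)\,c(x,y).$$

Otherwise some point of a countable dense set would be strictly better on an event of positive probability. Moving $Y$ to that point on that event, and keeping the permutations, would lower the loss.

Comparison with $y=z$ gives $c(z,Y)\le m\epsilon\,c(x,z)/(1-m\epsilon)$. By separation, $\operatorname{ess\,sup}|Y-z|\to0$. Writing $\nabla_2$ for the gradient in the second argument, we have

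$$(1-\theta(Y))\,\nabla_2c(z,Y)+\theta(Y)\,\nabla_2c(x,Y)=0 .$$

Here $\nabla_2c(z,Y)=H(z)(Y-z)+o(|Y-z|)$. Invertibility of $H(z)$ gives $|Y-z|=O(\epsilon)$, and then

$$H(z)(Y-z)+\theta(Y)\,\nabla_2c(x,z)=o(\epsilon),$$

both uniformly in $Y$. Take expectations, use $\mathbb EY-z=\epsilon(x-z)$, divide by $\epsilon$, and let $\epsilon\to0$. We obtain

$$\nabla_2c(x,z)=-H(z)(x-z)\qquad\text{for all }x,z\in\mathcal X .$$

The conclusion now follows as in [4]. Fix $y_0$ and put $\phi=c(\cdot,y_0)$. Integrating along the segment from $y_0$ to $y$ shows that $c(\cdot,y)-\phi$ is affine. Since $c(\cdot,y)$ has its minimum value $0$ at $y$, this affine function is $-\phi(y)-\langle\nabla\phi(y),\cdot-y\rangle$. Thus $c=D_\phi$, and positivity off the diagonal makes $\phi$ strictly convex. $\square$

### 4.2 Choosing $\phi$

Call a random variable $S$, defined jointly with $X$, an *$L$-nat summary* of the data if $\mathrm{KL}(\mathrm{law}(X\mid S)\|\mathbb P)\le L$ almost surely. For $0\le s\le1$, put

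$$V_\phi(s)=\sup_S\ \mathbb E\,\phi\big(\mu+s(\mathbb E[X\mid S]-\mu)\big),$$

where the supremum is over all $L$-nat summaries.

**Theorem 4.3.** *(What the generator learns) If $\mathbb P$ is log-concave and $m\ge2$, then every optimal generator for $D_\phi$ satisfies*

$$V_\phi(1-\eta_m)\le\int\phi\,d\mathbb Q^*\le V_\phi(1).$$

*Proof.* By Theorem 4.1, the output of an optimal generator is an $L$-nat summary and equals its own posterior mean. This proves the upper bound.

For the lower bound, take an $L$-nat summary $S$. Put $M=\mathbb E[X\mid S]$ and $Y=\eta_m\mu+(1-\eta_m)M$, and let $\mathbb Q$ be the law of $Y$. By (3), $M$ is bounded. Since $M\in\mathcal X$ and $\eta_m>0$, the variable $Y$ stays in a compact subset of $\mathcal X$, so $(\mathbb P,\mathbb Q)$ is an integrable pair. By convexity of relative entropy, the coupling $(X,Y)$ is feasible for $\mathsf I_L$. Theorem 3.4 gives

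$$\begin{aligned}\mathsf B_m(\mathbb P,\mathbb Q)&\le(1-\eta_m)\,\mathbb ED_\phi(X,Y)+\eta_m\mathsf B_1\\&=\mathbb E\phi(X)-\mathbb E\phi(Y)-\mathbb E\big\langle\nabla\phi(Y),\,(1-\eta_m)M+\eta_m\mu-Y\big\rangle\\&=\mathbb E\phi(X)-\mathbb E\phi(Y).\end{aligned}$$

Comparing with the optimal loss in Theorem 4.1 gives $\int\phi\,d\mathbb Q^*\ge\mathbb E\phi(Y)$. $\square$

The class of summaries does not depend on $\phi$. For log-concave data, then, the batch size sets the information budget and $\phi$ decides how it is spent. This gives a rule for the selection question of [17] in minibatch training. Suppose the samples will inform a decision whose payoff is affine in $X$, and that the optimal payoff is a strictly convex, differentiable function of the posterior mean. Taking that function as $\phi$ yields a best summary for the decision, up to the shrinkage factor $1-\eta_m$.

For Gaussian data the value is explicit. Given a covariance matrix with eigenvalues $\lambda_1,\dots,\lambda_d>0$, define

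$$v(R)=\sum_j(\lambda_j-\theta)_+,\qquad\text{where }\theta\text{ solves}\quad\frac12\sum_j\big(\log(\lambda_j/\theta)\big)_+=R .$$

**Corollary 4.4.** *(Reverse water-filling) There is a universal constant $C$ with the following property. For nondegenerate Gaussian data on $\mathcal X=\mathbb R^d$, $\phi(x)=|x|^2$ and $m\ge3$, every optimal generator satisfies*

$$\Big(1-C\sqrt{\frac{\log L}{L}}\Big)\,v(L)\le\operatorname{tr}\operatorname{Cov}(\mathbb Q^*)\le v(L).$$

*Proof.* We may assume that $\mu=0$ and that the covariance is diagonal. By the Gaussian rate-distortion theorem [10, Section 10.3], mutual information at most $L$ implies $\mathbb E|X-Y|^2\ge\sum_j\lambda_j-v(L)$. Together with Theorem 4.1, this proves the upper bound.

For the lower bound, we may assume that $m$ is large, by enlarging $C$. Put $s=2\sqrt{L\log L}+2\log L$ and $R=L-s>0$, and take the corresponding $\theta$. Write $X=M+N$, where $M$ and $N$ are independent centered Gaussians with diagonal covariances $(\lambda_j-\theta)_+$ and $\min(\lambda_j,\theta)$. With $a_j=(1-\theta/\lambda_j)_+$ and independent standard normal variables $\xi_j$,

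$$\mathrm{KL}(\mathrm{law}(X\mid M)\|\mathbb P)=R+\frac12\sum_ja_j(\xi_j^2-1).$$

Here $0\le a_j\le1$ and $\sum_ja_j^2\le2R$. By [22, Lemma 1], for every $x>0$,

$$\mathrm{Prob}\Big(\sum_ja_j(\xi_j^2-1)\ge2|a|\sqrt x+2x\max_ja_j\Big)\le e^{-x}.$$

Taking $x=2\log L$ shows that the relative entropy exceeds $L$ with probability at most $L^{-2}$.

Let $S$ be an erasure symbol when this happens, and also when an independent coin of probability $1/L$ comes up. Otherwise let $S=M$. Given an erasure, the law of $X$ has density at most $L$, so $S$ is an $L$-nat summary. Since $\mathbb E|M|^2=v(R)$ and $\mathbb E|M|^4\le3v(R)^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big|\mathbb E[X\mid S]\big|^2\ge(1-1/L)(1-\sqrt3/L)\,v(R).$$

The function $v$ is concave, because $v'(R)=2\theta$ decreases in $R$, and $v(0)=0$. Hence $v(R)\ge(1-s/L)\,v(L)$. Theorem 4.3 contributes a further factor $(1-\eta_m)^2$, and the result follows. $\square$

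For standard Gaussian data, $v(L)=d(1-m^{-2/d})\le2\log m$. With $m=64$ and $d=3072$, the optimal generator has total variance at most $8.32$, while the data have total variance $3072$.

## 5 Conclusion

For log-concave data, the minibatch RW loss is asymptotically the cost of transport with a budget of $\log m$ nats per generated sample. The error in the saving has optimal relative order $\log\log m/\log m$, uniformly in the dimension, the function $\phi$ and the integrable pair.

Among regular costs, RW is exactly the family for which minibatch training always preserves the mean. For log-concave data, changing $\phi$ changes which information the optimal generator keeps, while the batch size limits the amount. It remains to determine the best constants, and to find the corresponding description for critics that are shared across batches.
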